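# On the Limits of Rank Conditions for First- and Second-Order Optimality in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many constraint qualifications use only the signs of the linear dependences among the active gradients at a point, and upper bounds for the ranks of subsets of these gradients nearby. We study how far such *rank conditions* can be weakened. Consider a property that holds for linear constraints and is invariant under changes of coordinates, elimination of variables and addition of certain redundant inequalities. We prove that either it holds for all rational polynomial constraints with Weak Constant Rank (WCR), or no algorithmically checkable rank condition for it is the weakest one. The classical second-order necessary condition falls in the second case, even under the Mangasarian–Fromovitz condition (MFCQ). For the weak second-order condition we find the weakest rank conditions under MFCQ. They are a rank increase of at most one, for local minimizers, and WCR, for limit points of a second-order Augmented Lagrangian method.

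**Key words:** Nonlinear programming, Constraint Qualifications, Constant rank, Second-order conditions, Undecidability.

## 1 Introduction

The weaker its constraint qualification, the more an optimality condition or a convergence theorem says. Many of the qualifications in use have a common form. One inspects the linear dependences among the active gradients at a feasible point, and then bounds the ranks of some subsets of these gradients in a neighborhood. This describes MFCQ, Janin's condition [18], Constant Positive Linear Dependence (CPLD) [23] and Constant Rank of the Subspace Component (CRSC) [5]. We call hypotheses of this form *rank conditions*.

Andreani, Martínez and Schuverdt [6] asked which properties of a feasible point guarantee second-order conditions with a single multiplier. They introduced WCR, which says that the set of all active gradients has locally constant rank. Under MFCQ and WCR they obtained the Weak Reduced Semidefiniteness Property (WRSP), both at local minimizers and at limit points of an Augmented Lagrangian method. They conjectured that, for minimizers, the rank may be allowed to increase by one. They also asked about the role of Fischer's constant rank condition [13].

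After partial results in [9, 15], the conjecture was proved by Mascarenhas [19]. Recently, MFCQ was replaced in it by a weak form of CRSC [3]. Several rank hypotheses are known to imply the classical condition on the critical cone, Strong-SOC [2, 3, 8, 21].

It is natural to ask where this sequence of improvements ends. Weakest qualifications of a geometric kind are known [4, 14, 16], but they do not tell which rank hypotheses suffice. We give the following answers, in which WCR has a central role.

1. Let a property of constraints be invariant, in the sense of Section 2, and true for linear constraints. If it fails for one rational polynomial system with WCR, then every algorithmically checkable rank condition that implies it can be strictly weakened (Theorem 3.1). This applies to KKT, to Abadie's condition and to the local error bound. It applies to Strong-SOC even under MFCQ and WCR in 13 variables (Corollary 6.1).
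2. Under MFCQ or CRSC, the hypothesis conjectured in [6] is the weakest rank condition for WRSP at local minimizers (Theorem 4.1).
3. Under MFCQ, suppose that only ranks inside Fischer's submatrix are bounded. Then exactly two situations guarantee Strong-SOC: Fischer's condition, and a rank-one version of the Baccari–Trad condition (Theorem 4.2).
4. Under MFCQ, WCR is the weakest rank condition for WRSP at limit points of the algorithm of [6] (Theorem 5.1).

In items 2–4 the new part is necessity. Arutyunov's example [7] exhibits one problem in which a rank increase of two is harmful. We show that no bounds on the ranks of subsets can ever compensate for such an increase.

The proof of item 1 encodes arithmetic in dependence relations. This idea goes back to von Staudt and Mnëv [22], and Boege and Yashfe [11] used it to prove that recognizing algebraic matroids is undecidable. Our Lemma 3.4 is a variant of the classical solution of the associativity equation [1]. Detecting integers through the convergence of a power series follows Denef and Lipshitz [12].

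Section 2 contains the definitions. The dichotomy of item 1 is proved in Section 3. Section 4 deals with local minimizers and Section 5 with the algorithm. Section 6 applies the dichotomy to specific properties, and Section 7 discusses the scope of the results.

**Notation**

We write $\mathbb N=\{0,1,2,\dots\}$, and $\|\cdot\|$ is the Euclidean norm.

The point under study is always the origin. Identities between functions are understood near the origin.

## 2 Definitions

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ c_i(x)=0\ (i\in E_=),\quad c_i(x)\le 0\ (i\in E_\le),\tag{1}$$

with data of class $C^2$ near $0\in\mathbb R^n$. Inactive constraints are dropped, so $c(0)=0$. We put $E=E_=\cup E_\le$ and call $c=(c_i)_{i\in E}$ a *system*. Its Jacobian is $J(x)$, and $T=\ker J(0)$.

A *multiplier* is a vector $\nu$ with $\nabla f(0)+J(0)^{\mathrm T}\nu=0$ and $\nu_i\ge0$ on $E_\le$. If one exists, $0$ is a KKT point. Define

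$$H_\nu(d)=d^{\mathrm T}\Big[\nabla^2f(0)+\sum_i\nu_i\nabla^2c_i(0)\Big]d.$$

The *critical cone* $C$ consists of the directions $d$ that satisfy the linearized constraints and $\nabla f(0)^{\mathrm T}d=0$. WRSP means that $H_\nu\ge0$ on $T$ for some multiplier. Strong-SOC means that $H_\nu\geq 0$ on $C$ for some multiplier.

For $I\subset E$, let $r_I(x)$ be the rank of $\{\nabla c_i(x)\}_{i\in I}$, and put

$$\bar r_I=\limsup_{x\to0}r_I(x),\qquad \Delta(I)=\bar r_I-r_I(0)\ge0.$$

WCR is the condition $\Delta(E)=0$. The hypothesis conjectured in [6] is $\Delta(E)\le1$.

A *profile* is a finite list $(E_=,E_\le,\Sigma,b)$, where $\Sigma\subset\{-,0,+\}^E$ and $b$ assigns an integer to each $I\subset E$. A system with these index sets, in any number of variables, *conforms* to the profile if

- $\Sigma$ is the set of sign vectors of the elements of $\ker J(0)^{\mathrm T}$, and
- $\bar r_I\le b(I)$ for all $I\subset E$.

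Note that $\Sigma$ determines all the ranks $r_I(0)$. The *profile of $c$* is the one with $b(I)=\bar r_I$, and "conforms to $c$" refers to this profile. For a polynomial system with rational coefficients the profile is computable: $\Sigma$ is found by linear programming, and $\bar r_I$ is the rank of a polynomial matrix.

A *rank condition* is a set of profiles. A system satisfies it if it conforms to one of them. The condition is *effective* if some algorithm lists its profiles, which is the case if membership can be tested. Linear independence, MFCQ, Janin's condition, CPLD, CRSC, WCR and $\Delta(E)\le 1$ are effective rank conditions.

Let $\mathcal P$ be a property of systems. We say that $c$ *guarantees* $\mathcal P$ if every system conforming to $c$ has $\mathcal P$. If a rank condition implies $\mathcal P$, then every system that satisfies it guarantees $\mathcal P$. So the weakest rank condition for $\mathcal P$ is satisfied exactly by the systems that guarantee $\mathcal P$.

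Two systems are *equivalent* if they are connected by finitely many of the following operations and their inverses.

**(E1)** Make a local $C^2$ change of variables that fixes $0$, or replace $c_i$ by $\phi(c_i)$, where $\phi\in C^2$, $\phi(0)=0$ and $\phi'(0)>0$.

**(E2)** If $x_j=0$ is one of the equality constraints, delete it and substitute $x_j=0$ in the others.

**(E3)** Add finitely many inequalities $\Phi(c(x))\le0$, each with $\Phi\in C^2$, $\Phi(0)=0$ and $\partial_i\Phi(0)>0$ for all $i\in E_\le$.

The inequalities in (E3) are locally redundant. Expansions of this type are mentioned in [6, Section 2]. A property is *invariant* if it is preserved by equivalence.

## 3 A dichotomy for rank conditions

In this section $G$ is a rational polynomial system in $n$ variables that satisfies WCR and is not equivalent to a linear system. Moreover, $D$ is a polynomial in $l$ variables with integer coefficients. We call $D$ *solvable* if it has a zero in $\mathbb N^l$. No algorithm lists exactly the unsolvable polynomials [20].

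We will build a profile that admits a copy of $G$ when $D$ is solvable. When $D$ is unsolvable, it will admit only systems equivalent to linear ones.

We first normalize $G$. Let $r$ be the rank of its gradients at $0$. Then $r\geq1$, since otherwise $G$ would vanish identically. By WCR, $G$ is a function of $r$ of its components with independent gradients. These components define a local diffeomorphism on a rational subspace complementary to $T$. Hence, in suitable coordinates, $G$ equals its restriction to that subspace. It is then a rational polynomial in $u\in\mathbb R^r$, and the other $n-r$ variables are idle. We carry idle variables along without mention.

The set

$$\mathcal N=\Big\{\sum_i\nu_i\nabla G_i(0)\ :\ \nu_i>0\text{ for every inequality }G_i\Big\}$$

is a nonempty open convex cone in $\mathbb R^r$. After a rational linear change of $u$, we have $\nabla u_j\in\mathcal N$ for all $j$. After positive scalings, the $G_i$ have integer coefficients.

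**Lemma 3.1.** *From $D$ one can compute an integer polynomial $P(\xi,Z_1,\dots,Z_N)$, with $\xi\in\mathbb R^4$, and sets $S_1,\dots,S_N\subset\{1,2,3,4\}$, such that the identity*

$$P\big(\xi,f_1(\xi_{S_1}),\dots,f_N(\xi_{S_N})\big)\equiv0\tag{2}$$

*has a rational polynomial solution if $D$ is solvable, and has no continuous solution near $0$ otherwise.*

*Proof.* Put $\alpha=\xi_1+\mathrm i\xi_2$ and $\beta=\xi_3+\mathrm i\xi_4$. For $j=1,\dots,l$, take as unknowns a real constant $\tau_j$ and complex functions $\varphi_j(\alpha)$, $\psi_j(\alpha)$, $\chi_j(\beta)$, $R_j(\alpha,\beta)$. Impose

$$\chi_j=\varphi_j+\psi_j\,(\beta-\alpha)+R_j\,(\beta-\alpha)^2,\qquad \varphi_j=1+\alpha(\tau_j\varphi_j-\alpha\psi_j),\qquad D(\tau)=0.$$

Let $P$ be the sum of the squares of the real and imaginary parts of these equations.

Consider a continuous solution. Setting $\beta=\alpha$ gives $\chi_j=\varphi_j$. So the first equation says that $\varphi_j$ is holomorphic, with derivative $\psi_j$. By the second, its Taylor coefficients satisfy $a_0=1$ and $a_{m+1}=(\tau_j-m)a_m$. The radius of convergence is zero unless $\tau_j\in\mathbb N$. Hence $D$ is solvable.

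Conversely, if $\tau\in\mathbb N^l$ is a zero of $D$, the recurrence defines polynomials $\varphi_j$. Taylor's formula then gives polynomials $\psi_j,\chi_j,R_j$. □

### The construction

The variables are $y$, $p$, $q$ and $w=(u,\xi,s,t_1,t_2)$. With $m=\deg P$, put

$$\widehat P(\xi,s,Z)=s^{2m+3}P(\xi,Z/s^2).$$

This is an integer polynomial divisible by $s^3$.

Choose a finite list $\mathcal U_0$ of integer polynomials in $y,u,\xi,s,Z_0,\dots,Z_N$ with these properties:

- it starts with $0$ and the indeterminates;
- every later member is the sum, difference or product of two earlier ones;
- it contains $\widehat P$, $yZ_0$ and all the $G_i+s$.

Enlarge $\mathcal U_0$ to a finite set $\mathcal U$ as follows. For each product step $UV$ and each $W\in\{0,U,V,U+V\}$, put $X=W+t_1$. Add $W$, the four polynomials $X$, $t_2$, $X\pm t_2$, and the squares of these four. Add also all partial sums on both sides of the identities

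$$(X+t_2)^2+(X-t_2)^2=X^2+X^2+t_2^2+t_2^2,\tag{3}$$

$$UV+UV+(U+t_1)^2+(V+t_1)^2=(U+V+t_1)^2+t_1^2.\tag{4}$$

No member of $\mathcal U$ has a constant term. If $U$ has homogeneous parts $U_1,U_2,\dots$, define $U^\kappa=\sum_d\kappa^{d-1}U_d$. Thus $U^1=U$, $U^0$ is the linear part of $U$, and

$$(U\pm V)^\kappa=U^\kappa\pm V^\kappa,\qquad (UV)^\kappa=\kappa\,U^\kappa V^\kappa.\tag{5}$$

Let $L_0(y)$ and $L_j(y,s,\xi_{S_j})$, $1\le j\le N$, be affine functions to be chosen later. We consider two cases.

- *Case 0:* $\kappa=y^2L_0$ and $F_j=y^2L_j$.
- *Case 1*, defined only if $D$ is solvable: $\kappa=1+y^2L_0$ and $F_j=s^2f_j+y^2L_j$, where $(f_j)$ is a rational polynomial solution of (2).

In both cases the polynomial $\sum_{d\ge3}\kappa^{d-2}\widehat P_d(\xi,s,F)$ vanishes at $y=0$. Let $F_0$ be its quotient by $y$, which is divisible by $s^3$. For $U\in\mathcal U$, define the polynomial function

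$$\langle U\rangle=U^{\kappa(y)}(y,w,F_0,\dots,F_N).$$

By the choice of $F_0$,

$$\langle\widehat P\rangle=\langle yZ_0\rangle.\tag{6}$$

All the $F_j$ vanish at $0$ together with their gradients. So $\nabla\langle U\rangle(0)$ depends only on $U$.

Choose an integer $M$ so large that $M\nabla u_1+\nabla_u\langle U\rangle(0)\in\mathcal N$ for all $U\in\mathcal U$. The system $c^0$ in Case 0, and the system $c^1$ in Case 1, consist of:

**(a)** the ten equality constraints $y,\ \xi_1,\dots,\xi_4,\ s,\ t_1,\ t_2,\ p-Mu_1,\ q-Mu_1$;

**(b)** the constraints $\langle G_i+s\rangle$, each of the same type as $G_i$;

**(c)** the inequality constraints $u_1,\dots,u_r$ and, for each $U\in\mathcal U$,

$$p+\langle U\rangle,\qquad q+\langle U\rangle,\qquad p+q+\langle U\rangle.$$

Group (c) does not affect the feasible set. Its ranks will encode (2).

**Lemma 3.2.** *Rational $L_0,\dots,L_N$ can be chosen in each case so that $c^0$ is computable from $D$ and $c^1$, when defined, has the same profile as $c^0$. The system $c^0$ satisfies WCR, and it satisfies MFCQ if $G$ does.*

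*Proof.* The gradients at $0$ are the same in both cases. At a point with $y\ne0$, the Jacobian is determined by the point and by the values and gradients of $\kappa,F_1,\dots,F_N$ there. The formula is the same in both cases. As $L=(L_0,\dots,L_N)$ varies, these values and gradients are arbitrary, subject only to the prescribed lists of variables.

Hence the maximal rank of each subset of gradients, over all points and all $L$, is the same in both cases. For $L$ outside a proper algebraic set, all these maxima are attained on a dense set of points, so they equal the numbers $\bar r_I$. In Case 0, such a rational $L$ is found by enumeration, computing ranks of polynomial matrices.

The gradients in (a) and (b) span the space of the variables $y,w,p,q$. This gives WCR. By the choice of $u$ and $M$, we also have:

> **(∗)** Each gradient in (c) is a combination of the gradients in (a) and (b), with a positive coefficient on every inequality.

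Suppose that $G$ satisfies MFCQ. Then (a) and (b) together satisfy MFCQ. Moreover, $G$ has at least one inequality, since otherwise it would be equivalent to a linear system. So (∗) extends MFCQ to $c^0$. □

From now on, fix any system that conforms to $c^0$. If $e$ is a constraint of $c^0$, we denote by $[e]$ the constraint of this system with the same index. We will use the following fact repeatedly.

**Dependence principle.** *Suppose that, in $c^0$, the constraint $e$ is a smooth function of constraints $e_1,\dots,e_j$ whose gradients at $0$ are independent. Then $[e]$ is a $C^2$ function of $[e_1],\dots,[e_j]$, and the partial derivatives at $0$ of the two functions have the same signs.*

Indeed, $\Sigma$ shows that $[e_1],\dots,[e_j]$ can be completed to local coordinates. The set $\{[e],[e_1],\dots,[e_j]\}$ has rank at most $j$ near $0$, so $[e]$ does not depend on the remaining coordinates. The signs are read from $\Sigma$.

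**Lemma 3.3.** *The conforming system is equivalent to its group (b) restricted to the manifold defined by its group (a). In particular, $c^1$ is equivalent to $G$.*

*Proof.* Statement (∗) depends only on $\Sigma$, so it holds for the conforming system. From a constraint of group (c), subtract the corresponding combination of the constraints in (a) and (b). The remainder has zero gradient at $0$. By the dependence principle, it is a function of a maximal independent subset of (a) and (b).

Therefore group (c) can be removed by (E3). Group (a) is then removed by (E1) and (E2). For $c^1$, setting $y=s=0$ leaves the constraints $G_i(u)$. □

Take $[y],[w],[p],[q]$ as part of a coordinate system. All the constraints are functions of these coordinates only. We restrict them to the hypersurface $[y]=0$ and call the other coordinates $w,p,q$ again. In each use of the dependence principle below, $y$ is included among the $e_i$. We write $A\simeq B$ if $A=\phi(B)$ with $\phi$ as in (E1).

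**Lemma 3.4.** *After increasing $C^2$ changes of the individual coordinates, there are $C^2$ functions $\widetilde U(w)$, $U\in\mathcal U$, vanishing at $0$, such that*

$$[p+\langle U\rangle]\simeq p+\widetilde U,\qquad [q+\langle U\rangle]\simeq q+\widetilde U,\qquad [p+q+\langle U\rangle]\simeq p+q+\widetilde U.\tag{7}$$

*Moreover:*

*(i) if $\langle U\rangle$ depends only on $y$ and some of the $w_j$, then $\widetilde U$ depends only on those $w_j$;*

*(ii) $\widetilde{w_j}=w_j$ for all $j$;*

*(iii) if $U,V,W\in\mathcal U$ and $\langle U\rangle+\langle V\rangle=\langle W\rangle$, then $\widetilde U+\widetilde V=\widetilde W$.*

*Proof.* Call the three left-hand sides of (7) $A$, $B$ and $\Gamma$, and put $\Pi=[p+q]$. By the dependence principle, $A=A(w,p)$, $B=B(w,q)$ and $\Pi=\Pi(p,q)$. Also, $\Gamma$ is a function of $(A,q)$, a function of $(B,p)$, and a function of $(w,\Pi)$. The derivatives $A_p,B_q,\Gamma_p,\Gamma_q,\Pi_p,\Pi_q$ are positive. The chain rule gives

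$$\frac{\nabla_w\Gamma}{\Gamma_p}=\frac{\nabla_wA}{A_p},\qquad \frac{\nabla_w\Gamma}{\Gamma_q}=\frac{\nabla_wB}{B_q},\qquad \frac{\Gamma_p}{\Gamma_q}=\frac{\Pi_p}{\Pi_q}.\tag{8}$$

Take first $U=t_1$ and $w=0$. Then (8) yields $\Pi_p/\Pi_q=b(q)/a(p)$, where $a=A_{t_1}/A_p$ and $b=B_{t_1}/B_q$ are positive $C^1$ functions. Replace $p$ by $\int_0^p1/a$ and $q$ by $\int_0^q1/b$. In the new coordinates, $\Pi_p=\Pi_q$.

Now let $U$ be arbitrary. By (8), $\Gamma_p=\Gamma_q$ and $\nabla_wA/A_p=\nabla_wB/B_q$. The left side of the last equality does not depend on $q$, and the right side does not depend on $p$. So both equal a function $\omega(w)$.

Define $\widetilde U$ by $A(w,-\widetilde U(w))=0$. Then $\nabla\widetilde U=\omega$, and

$$dA=A_p\,d(p+\widetilde U),\qquad dB=B_q\,d(q+\widetilde U),\qquad d\Gamma=\Gamma_p\,d(p+q+\widetilde U).$$

This proves (7).

The dependence principle, applied to $A$, gives (i). It also shows that $\widetilde{w_j}$ is a function of $w_j$ with positive derivative. We take this function as the new $w_j$, which gives (ii).

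In (iii), $p+q+\widetilde W$ is a function of $p+\widetilde U$ and $q+\widetilde V$ that vanishes at $(0,0)$. It suffices to set $p=-\widetilde U$ and $q=-\widetilde V$. □

**Lemma 3.5.** *There is a real number $\tilde\kappa$ such that*

$$\widetilde U=U^{\tilde\kappa}(0,w,\widetilde Z_0,\dots,\widetilde Z_N)\quad\text{for all }U\in\mathcal U_0.\tag{9}$$

*If $D$ is unsolvable, then $\tilde\kappa=0$.*

*Proof.* Let $X=W+t_1$ be as in (3), and let $Y$ be one of $X$, $t_2$, $X\pm t_2$. The constraint $p+\langle Y^2\rangle=p+\kappa(y)\langle Y\rangle^2$ is a function of $y$, $p$ and $p+\langle Y\rangle$, whose gradients at $0$ are independent. Its derivative at $0$ with respect to the last argument is zero. Apply the dependence principle and (7), and set $p=0$. We obtain

$$\widetilde{Y^2}=\theta_Y(\widetilde Y),\qquad \theta_Y\in C^2,\qquad\theta_Y(0)=\theta_Y'(0)=0.$$

By Lemma 3.4, $\widetilde X=\widetilde W+t_1$, where $\widetilde W$ does not depend on $t_1,t_2$. So $\alpha=\widetilde X$ and $\beta=t_2$ vary independently near zero. By (3) and Lemma 3.4(iii),

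$$\theta_{X+t_2}(\alpha+\beta)+\theta_{X-t_2}(\alpha-\beta)=2\theta_X(\alpha)+2\theta_{t_2}(\beta).$$

The left side has equal second derivatives in $\alpha$ and in $\beta$. Hence $\theta_X''(\alpha)=\theta_{t_2}''(\beta)$, and both equal a constant $2\tilde\kappa$ that does not depend on $X$. Thus $\widetilde{X^2}=\tilde\kappa\widetilde X^2$.

Now (4) gives $\widetilde{UV}=\tilde\kappa\,\widetilde U\widetilde V$ for each product step. By Lemma 3.4(i), $\widetilde y=0$. So (9) follows from (5) by induction along $\mathcal U_0$.

By (6) and Lemma 3.4(iii), the function associated with $\widehat P$ equals $\widetilde{yZ_0}=\tilde\kappa\,\widetilde y\,\widetilde Z_0=0$. Suppose that $\tilde\kappa\ne0$. Then (9) gives

$$\widehat P(\tilde\kappa\xi,\tilde\kappa s,\tilde\kappa\widetilde Z)\equiv0.$$

For $j\geq 1$, $\widetilde Z_j$ depends only on $(s,\xi_{S_j})$. Fix a small $s\ne0$. The continuous functions

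$$f_j(\xi_{S_j})=\frac{\widetilde Z_j(s,\xi_{S_j}/\tilde\kappa)}{\tilde\kappa s^2}$$

then solve (2) near $0$. By Lemma 3.1, $D$ is solvable. □

**Theorem 3.1.** *Let $\mathcal P$ be an invariant property that holds for all linear systems. Then either $\mathcal P$ holds for every rational polynomial system that satisfies WCR, or both of the following are true.*

*(i) No algorithm decides whether a rational polynomial system with WCR guarantees $\mathcal P$.*

*(ii) For every effective rank condition $\mathcal R$ that implies $\mathcal P$, some rational polynomial system with WCR guarantees $\mathcal P$ but does not satisfy $\mathcal R$. Hence a strictly weaker effective rank condition also implies $\mathcal P$.*

*If $\mathcal P$ fails for a rational polynomial system $G$ with WCR in $n$ variables, then (i) and (ii) hold for systems in $n+10$ variables. If $G$ satisfies MFCQ, these systems may also be required to satisfy MFCQ.*

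*Proof.* Such a system $G$ is not equivalent to a linear one, so the construction applies. We claim that

$$c^0\text{ guarantees }\mathcal P\iff D\text{ is unsolvable}.\tag{10}$$

If $D$ is solvable, then $c^1$ conforms to $c^0$ and is equivalent to $G$. So $c^0$ does not guarantee $\mathcal P$.

Let $D$ be unsolvable, and take any system conforming to $c^0$. Put $U=G_i+s$. The constraint $\langle U\rangle$ is a function of $(y,w)$. It is also the difference of $p+\langle U\rangle$ and $p$. The gradients of $y$, $p$ and $p+\langle U\rangle$ are independent, because of the term $s$.

Therefore, on $[y]=0$, the constraint $[\langle U\rangle]$ does not depend on $p$ and is a function of $(p,p+\widetilde U)$ with positive derivative in the second argument. Setting $p=0$ and using Lemma 3.5, we get

$$[\langle G_i+s\rangle]\simeq\widetilde U=\nabla G_i(0)^{\mathrm T}u+s.$$

On the manifold defined by group (a) we have $s=0$. The gradients of group (a) and of the $[u_j]$ are independent, so $u$ and the idle variables are coordinates on this manifold. By Lemma 3.3, the system is equivalent to a linear one, and it has $\mathcal P$. This proves (10), and with it (i).

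For (ii), recall that the profile of $c^0$ is computable. So one can list the polynomials $D$ for which $c^0$ satisfies $\mathcal R$. By (10) they are all unsolvable, and therefore the list omits some unsolvable $D$. The corresponding $c^0$ is the required system, and its profile can be added to $\mathcal R$.

The last assertions follow from the construction and Lemma 3.2. □

## 4 Weakest second-order rank conditions

Under WCR, every local minimizer that is a KKT point satisfies WRSP [2]. So WRSP at such points falls under the first alternative of Theorem 3.1, and an explicit answer remains possible. We obtain it by replacing an arbitrary system with a quadratic one whose ranks are not larger.

**Lemma 4.1.** *Let $A=J(0)$, $E_=\subset I\subset E$ and $1\le l\le\Delta(I)$. Let $\bar\nu\in\mathbb R^E$ vanish outside $I$ and be positive on $I\cap E_\le$. There are vectors $v_a,\eta_a\in\mathbb R^E$, $1\le a\le l$, supported on $I$, such that:*

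*(i) for every $S\subset I$, the rows of $(A,v_1,\dots,v_l)$ indexed by $S$ have rank at most $\bar r_S$;*

*(ii) $A^{\mathrm T}\eta_a=0$, the matrix $(\eta_a^{\mathrm T}v_b)$ is the identity, and $|(\eta_a)_i|\le\bar\nu_i/2$ for $i\in E_\le$.*

*Proof.* Take $x^k\to0$ with $r_I(x^k)=\bar r_I$. Let $R_k\subset\mathbb R^I$ be the range of the submatrix $J_I(x^k)$ formed by the rows in $I$. Along a subsequence, orthonormal bases of $R_k$ converge to a basis of a subspace $R$ of dimension $\bar r_I$.

Since $J_I(x^k)d\to A_Id$, the space $R$ contains the range of $A_I$. The projection of $R_k$ on the coordinates $S$ has dimension $r_S(x^k)$. By lower semicontinuity of the rank, the projection of $R$ has dimension at most $\bar r_S$.

Choose $v_1,\dots,v_l\in R$ independent modulo the range of $A_I$, and dual vectors $\eta_a\in\ker A_I^{\mathrm T}$. Multiply the $v_a$ by a large number and divide the $\eta_a$ by the same number. □

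Given quadratic forms $Q_0,\dots,Q_l$ in $(x,z)\in\mathbb R^n\times\mathbb R^2$, we define the *model problem* by

$$\hat c=Ax+\sum_{a=1}^lQ_av_a,\qquad \sigma=-\bar\nu^{\mathrm T}\hat c,\qquad \hat f=\sigma+Q_0.\tag{11}$$

By (i), the model respects the bounds $\bar r_S$ for $S\subset I$. In particular, it conforms to $c$ if $I=E$. The vector $\bar\nu$ is a multiplier at the origin. By (ii),

$$|Q_a|=|\eta_a^{\mathrm T}\hat c|\le\sigma/2\quad\text{at feasible points, for }a\geq1.\tag{12}$$

Finally, for every multiplier $\nu$,

$$\tfrac12H_\nu=Q_0+\sum_{a=1}^l\big((\nu-\bar\nu)^{\mathrm T}v_a\big)Q_a.\tag{13}$$

**Theorem 4.1.** *If $\Delta(E)\ge2$, there is a problem with quadratic data, whose constraints conform to $c$, for which the origin is a global minimizer and a KKT point but violates WRSP.*

*Consequently, a system that satisfies MFCQ or CRSC guarantees WRSP at local minimizers if and only if $\Delta(E)\le1$.*

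*Proof.* Use (11) with $I=E$, with $\bar\nu=0$ on $E_=$ and $\bar\nu=1$ on $E_\le$, and with

$$Q_1=z_1^2-z_2^2,\qquad Q_2=2z_1z_2,\qquad Q_0=-\|z\|^2.\tag{14}$$

Since $Q_1^2+Q_2^2=\|z\|^4$, (12) gives $\sigma\ge\sqrt2\,\|z\|^2$ at feasible points. So $\hat f\ge0$ there.

The $z$-plane is orthogonal to all the constraint gradients at the origin. By (13), the restriction of $\frac12H_\nu$ to this plane has trace $-2$ for every $\nu$. Hence WRSP fails.

Conversely, MFCQ, CRSC and $\Delta(E)\le1$ pass to conforming systems. A local minimizer with $\Delta(E)\le1$ satisfies WRSP under MFCQ by [19, Theorem 1], and under CRSC by [3, Corollary 3.8]. □

We turn to Strong-SOC. Let $0$ be a KKT point of (1). Let $E_+$ consist of the equalities and of those inequalities that have a positive entry in some multiplier. Fischer's condition is $\Delta(E_+)=0$.

By convexity, some multiplier $\bar\nu$ is positive on all of $E_+\cap E_\le$. Therefore

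$$C=\{d:\nabla c_i(0)^{\mathrm T}d=0\ (i\in E_+),\ \ \nabla c_i(0)^{\mathrm T}d\le0\ (i\notin E_+)\}.$$

The lineality space of $C$ is $T$. The number $\delta=\dim C-\dim T$ measures the failure of strict complementarity.

A problem with the same index sets, in any number of variables, is *comparable* to (1) if

- the gradients of its objective and constraints at $0$ satisfy exactly the same linear relations as in (1), and
- it respects the bounds $\bar r_S$ for all $S\subset E_+$.

Comparable problems have the same multipliers, the same $E_+$ and the same $\delta$.

**Theorem 4.2.** *Assume that $0$ is a KKT point of (1) and satisfies MFCQ. Consider all comparable problems for which $0$ is a local minimizer.*

*(i) All of them satisfy Strong-SOC if and only if either $\Delta(E_+)=0$, or $\Delta(E_+)=1$ and $\delta\le1$.*

*(ii) All of them satisfy Strong-SOC with every multiplier if and only if $\Delta(E_+)=0$.*

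*Proof.* Sufficiency combines known tools. The hypotheses pass to comparable problems, so we may assume that $0$ is a local minimizer of (1). Under MFCQ the multipliers form a compact convex set, and for each $d\in C$ some multiplier satisfies $H_\nu(d)\ge0$ [10].

Let $A_+=J_{E_+}(0)$ and $T_+=\ker A_+\supset C$. Two multipliers differ by a vector $\eta\in\ker A_+^{\mathrm T}$. Let $B_\eta$ be the symmetric matrix of the form $\sum_i\eta_i\nabla^2c_i(0)$ on $T_+$. Fix $d\in T_+$. In bases adapted to $\ker A_+^{\mathrm T}$ and $T_+$,

$$J_{E_+}(td)=\begin{pmatrix}A_0+O(t)&O(t)\\O(t)&tB+o(t)\end{pmatrix}.$$

Here $A_0$ is invertible, and the rows of $B$ are the vectors $B_\eta d$ for $\eta$ in a basis. The Schur complement is $tB+o(t)$. So the vectors $B_\eta d$ span a space of dimension at most $\Delta(E_+)$.

If $\Delta(E_+)=0$, all the $B_\eta$ vanish. Then $H_\nu$ does not depend on $\nu$ on $C$, and every multiplier works.

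If $\Delta(E_+)=1$, the vectors $B_\eta d$ are collinear for every $d$. Symmetric matrices with this property are multiples of a single matrix [19, Lemma 4]. So the forms $H_\nu|_{T_+}$ fill a segment. If also $\delta\le1$, then $C\cup(-C)$ is a subspace, and the maximum of the two endpoint forms is nonnegative on it. By Yuan's lemma [24], some convex combination of them is nonnegative on it.

For necessity we use (11) with $I=E_+$ and the multiplier $\bar\nu$ above. These models are comparable to (1).

If $\Delta(E_+)\ge1$, take $l=1$, $Q_1=z_1^2$ and $Q_0=0$. The origin is a minimizer, and $\bar\nu-\eta_1$ is a multiplier whose form is $-2z_1^2$. This proves (ii).

If $\Delta(E_+)\ge2$, the choice (14) gives a minimizer that violates even WRSP.

It remains to consider $\Delta(E_+)=1$ and $\delta\ge2$. The cone $C/T$ is pointed and has dimension at least two. Take linear forms $\alpha,\beta$ that vanish on $T$, with $\alpha>0$ on $C\setminus T$ and $\beta/\alpha$ not constant there. Let $[m_1,m_2]$ be the range of this ratio, and put

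$$\ell_1=\beta-m_1\alpha,\qquad \ell_2=m_2\alpha-\beta.$$

Both forms are nonnegative on $C$. There are $d^1,d^2\in C$ at which $(\ell_1,\ell_2)$ equals $(1,0)$ and $(0,1)$, respectively. Omit $z$ and choose

$$Q_1=\ell_1^2-\ell_2^2,\qquad Q_0=-(\ell_1-\ell_2)^2.$$

Then $|Q_1|+Q_0\ge0$ on $C$.

At a feasible point $x$ we have $Q_1=O(\sigma)$ and $\hat c_i=O(\sigma)$ for $i\in E_+$. So $A_+x=O(\sigma)$, while the other linearized constraints hold exactly. By Hoffman's error bound [17], $\operatorname{dist}(x,C)=O(\sigma)$. Hence $|Q_1|+Q_0\ge-O(\|x\|)\,\sigma$. By (12),

$$\hat f\ \ge\ \sigma/2+|Q_1|+Q_0\ \ge\ \sigma\big(\tfrac12-O(\|x\|)\big)\ \ge\ 0$$

near the origin, which is therefore a local minimizer. However, (13) gives $H_\nu(d^1)+H_\nu(d^2)=-4$ for every multiplier. So Strong-SOC fails. □

## 5 Application to an Augmented Lagrangian Method

Algorithm 4.1 of [6] uses the function

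$$L_\rho(x,\nu)=f(x)+\frac\rho2\Big[\sum_{i\in E_=}\big(c_i(x)+\nu_i/\rho\big)^2+\sum_{i\in E_\le}\max\{0,c_i(x)+\nu_i/\rho\}^2\Big].$$

Its parameters are $\gamma>1$, $\tau\in(0,1)$ and tolerances $\varepsilon_k\to0$. Iteration $k$ proceeds as follows.

**Step 1.** Find $x^k$ at which the gradient of $L_{\rho_k}(\cdot,\nu^k)$ has norm at most $\varepsilon_k$ and the Hessian has no eigenvalue below $-\varepsilon_k$. At a kink, the Hessian of the squared term is used.

**Step 2.** Let $V_k$ be the largest of the numbers $|c_i(x^k)|$, $i\in E_=$, and $|\max\{c_i(x^k),-\nu_i^k/\rho_k\}|$, $i\in E_\le$. Put $\rho_{k+1}=\gamma\rho_k$ if $V_k>\tau V_{k-1}$, and $\rho_{k+1}=\rho_k$ otherwise.

**Step 3.** Choose $\nu^{k+1}$ in a fixed box, with nonnegative entries on $E_\le$.

A *run* is any sequence permitted by these rules, for some choice of the parameters.

**Theorem 5.1.** *(i) Suppose that $c$ satisfies MFCQ and WCR. In any problem whose constraints conform to $c$, the origin satisfies WRSP if it is a limit point of a run or a limit of local minimizers.*

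*(ii) Suppose that $c$ does not satisfy WCR. There is a problem with quadratic data, whose constraints conform to $c$, in which the origin is a KKT point, the limit of a run and a limit of local minimizers, but violates WRSP.*

*Proof.* (i) The conforming system satisfies MFCQ and WCR. The statement about runs is [6, Theorem 4.1].

Let $x^k\to0$ be local minimizers. By MFCQ they eventually have multipliers, and these are bounded. By WCR, the level set of the constraint map through $x^k$ is locally a manifold of feasible points, with tangent space $\ker J(x^k)$. The Lagrangian is stationary at $x^k$ and has a local minimum there on this manifold. So its Hessian is positive semidefinite on $\ker J(x^k)$. These kernels converge to $T$, and WRSP follows by taking limits along a subsequence.

(ii) Use (11) with $I=E$, $l=1$, $\bar\nu$ as in Theorem 4.1, $Q_1=z_1z_2$ and $Q_0=-z_2^2$. By (13), every $H_\nu$ is negative in the direction of $z_2$. So WRSP fails.

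By (12), $\hat f\ge2|z_1z_2|-z_2^2$ at feasible points. Hence, for $t>0$, the point $P_t$ given by $x=0$ and $z=(t,0)$ is a local minimizer.

To build a run, keep $\nu^k=\bar\nu$ and let $\varepsilon_k=1/k$. Near $P_t$, up to a constant,

$$L_\rho=-z_2^2+\tfrac\rho2\|\hat c\|^2.$$

Its gradient vanishes at $P_t$. Its Hessian form there, in the direction $(d,e)\in\mathbb R^n\times\mathbb R^2$, is

$$-2e_2^2+\rho\|Ad+te_2v_1\|^2\ \ge\ \big(\rho t^2/\|\eta_1\|^2-2\big)e_2^2.$$

This is nonnegative for $\rho=\rho_k$ and $t=t_k:=\|\eta_1\|\sqrt{2/\rho_k}$.

For even $k$, take $P_{t_k}$ as the iterate. For odd $k$, move its coordinate $z_2$ to a value in $(0,1/k)$ so small that Step 1 is still satisfied. Then $V_k=0$ for even $k$ and $V_k>0$ for odd $k$. So $\rho_k\to\infty$, and the iterates converge to the origin. □

Part (ii) has a consequence beyond this algorithm. Consider any stopping test such that every local minimizer is a limit of points that pass it with tolerances tending to zero. By a diagonal argument, limits of local minimizers have the same property. Hence no such test can, by itself, ensure WRSP in the limit under a rank condition that does not imply WCR.

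## 6 Counterexamples and consequences

To apply Theorem 3.1 to an invariant property of linear systems, one counterexample with WCR is enough.

**Counterexample 6.1** ([6, Counterexample 5.1]). *WCR does not imply KKT, Abadie's condition or the local error bound.*

Take

$$x_2-x_1^2=0,\qquad -x_1\le0,\qquad x_2\le0.$$

The gradients span $\mathbb R^2$, so WCR holds. The feasible set is $\{0\}$, and $f=-x_1$ has no multiplier. The direction $(1,0)$ satisfies the linearized constraints. For $t>0$, the point $(t,0)$ has constraint violation $t^2$.

**Counterexample 6.2.** *MFCQ and WCR do not imply Strong-SOC.*

Take $f=x_3-(x_1-x_2)^2$ and

$$x_1^2-x_2^2-x_3\le0,\qquad x_2^2-x_1^2-x_3\le0,\qquad -x_1\le0,\qquad -x_2\le0.$$

The gradients span $\mathbb R^3$, and MFCQ holds with the direction $(1,1,1)$. At feasible points, $x_3\ge|x_1^2-x_2^2|\ge(x_1-x_2)^2$, so the origin is a minimizer. The directions $(1,0,0)$ and $(0,1,0)$ are critical. For every multiplier, the values of $H_\nu$ at these directions add up to $-4$.

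**Corollary 6.1.** *Conclusions (i) and (ii) of Theorem 3.1 hold for each of the following properties:*

*(a) whenever $0$ is a local minimizer, it is a KKT point;*

*(b) the tangent cone at $0$ equals the linearized cone (Abadie's condition);*

*(c) near $0$, the distance to the feasible set is at most a constant times the constraint violation;*

*(d) whenever $0$ is a local minimizer, it satisfies Strong-SOC;*

*(e) whenever $0$ is a local minimizer, it is a KKT point and satisfies Strong-SOC with every multiplier.*

*For (d) and (e), the conclusions hold among systems in 13 variables that satisfy both MFCQ and WCR.*

*Proof.* Linear systems have all five properties; for (c) this is Hoffman's theorem [17]. In view of the two counterexamples, only invariance remains to be checked.

Under (E1) and (E2), the feasible sets, the linearized cones and the multipliers correspond to each other. In (E2), objectives are restricted to $x_j=0$ or extended as constants in $x_j$. The forms $H_\nu$ agree on the critical cone. Indeed, a change of variables preserves the Hessian form of the Lagrangian at a stationary point. The extra term produced by $\phi(c_i)$ is a multiple of $\nu_i(\nabla c_i(0)^{\mathrm T}d)^2$, which vanishes on $C$. Property (c) is preserved because all the maps involved are locally Lipschitz.

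Operation (E3) changes neither the feasible set near $0$ nor the linearized cone. It changes the constraint violation by at most a constant factor. An old multiplier extends by zeros.

In the other direction, a multiplier $(\nu,\mu)$ of the enlarged system gives the multiplier $\nu'=\nu+\sum_j\mu_j\nabla\Phi_j(0)$ of the old one. The two forms differ by

$$\sum_j\mu_j\,(J(0)d)^{\mathrm T}\nabla^2\Phi_j(0)\,(J(0)d).$$

This is zero if $\mu=0$. If $\mu\ne0$, then $\nu'$ is positive on $E_\le$, so $C=T$ and the difference vanishes on $C$. □

## 7 Final Remarks

Under MFCQ, the two hypotheses proposed in [6] are optimal among rank conditions. The bound $\Delta(E)\le1$ is the weakest one for WRSP at minimizers, and $\Delta(E)=0$ is the weakest one for the algorithm.

For Strong-SOC, Theorem 4.2 is a complete answer as long as only ranks inside Fischer's submatrix are used. Corollary 6.1 shows that no effective answer exists when the ranks of all subsets are allowed. The reason is that redundant constraints, through their ranks alone, can determine the other constraints up to a change of coordinates and a scale factor.

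These results concern upper bounds on ranks in a full neighborhood. They do not cover hypotheses that also use the values of the constraints, such as the bounds on a submanifold introduced in [3]. We do not know the weakest condition for WRSP in that larger class. Nor do we know whether every property that falls under the first alternative of Theorem 3.1 has an effective weakest rank condition.
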